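# Stationary Points of Sparse Bayesian Learning, One Row at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse Bayesian learning recovers jointly sparse signals by minimizing a non-convex cost. Wang, Wipf, Yun, Chen and Wassell showed that, in the noiseless limit, this cost has a single stationary point when the nonzero signal rows are sufficiently well conditioned, and that this point recovers the signal. We give a short proof that applies the Cauchy–Schwarz inequality once to each nonzero row. It needs only a weaker hypothesis, which is sharp apart from a case of equality. We also show that uniqueness persists for every sufficiently small positive noise parameter.

## 1 INTRODUCTION

In multi-task compressive sensing, a cluster of $n$ tasks with a shared dictionary is observed through

$$Y=\Phi X^*. \tag{1}$$

Here $\Phi=[\phi_1,\dots,\phi_M]\in\mathbb R^{N\times M}$ with $M>N$, and $X^*\in\mathbb R^{M\times n}$ has $D\ge1$ nonzero rows. These rows are indexed by $S$ and form the matrix $\bar X$. Throughout, $\operatorname{spark}(\Phi)=N+1$, meaning that any $N$ columns are linearly independent. Sparse Bayesian learning (Tipping, 2001; Wipf & Rao, 2007) chooses $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_M)\ge0$ to minimize

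$$\mathcal L_\nu(\Lambda)=\operatorname{tr}(Y^\top\Sigma^{-1}Y)+n\log|\Sigma|,\qquad \Sigma=\nu I+\Phi\Lambda\Phi^\top, \tag{2}$$

and returns the estimate $\Lambda\Phi^\top\Sigma^{-1}Y$.

The main result of Wang et al. (2015) is their Theorem 2; their Theorem 1 adapts an earlier single-task result. Suppose that $X^*$ is maximally row-sparse and that

$$\inf_{\Psi>0\ \text{diagonal}}\kappa(\Psi\bar X\bar X^\top\Psi)<N/D, \tag{3}$$

where $\kappa$ is the spectral condition number. The theorem says that, as $\nu\to0$, the cost (2) has a unique stationary point $\Lambda^*$, and that $\Lambda^*\Phi^\top(\Phi\Lambda^*\Phi^\top)^\dagger Y=X^*$.

Orthogonal rows had been treated by Wipf & Rao (2007); see also Kim et al. (2012). The closely related work of Wipf et al. (2015) connects Bayesian recovery with subspace methods. Khanna & Murthy (2017) replace orthogonality by a Gaussian source model, and study global optimizers rather than all stationary points.

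Three ingredients below are borrowed. The coordinatewise stationarity test is standard (Faul & Tipping, 2002). Reading the support from the range of $Y$ is the principle behind MUSIC (see Davies & Eldar, 2012). The idea of playing a rescaling of $\Lambda$ against an increase on the true support is one we recall from the work of Wipf and coauthors. As we remember it, that argument perturbs the whole covariance with two parameters and compares the derivatives through eigenvalue estimates. The proof in the supplement to Wang et al. (2015) was not available to us, so we make no line-by-line comparison with it.

Section 2 introduces the dual rows on which our argument rests, Section 3 makes the noiseless limit precise, and Section 4 gives the results. The contributions are:

- A proof of the recovery theorem that bounds each row separately and needs no spectral analysis of a perturbed covariance.
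- A closed-form hypothesis, weaker than (3), with a matching counterexample.
- Uniqueness and exact support recovery for all small $\nu>0$.

## 2 MOTIVATING PRINCIPLES

Divide $Y$ and $X^*$ by $\sqrt n$, and the cost by $n$. This removes the factor $n$ from (2) and affects neither (3) nor the conclusion. Write the rows of the rescaled $X^*$ as column vectors $x_i$, so that $Y=\sum_{i\in S}\phi_ix_i^\top$.

The guiding observation is that every true dictionary column is a linear combination of the measurements. Under (3), the matrix $R=\bar X\bar X^\top$ is invertible. The columns $b_i$ of $\bar X^\top R^{-1}$ satisfy $\langle x_j,b_i\rangle=\delta_{ij}$, and hence

$$\phi_i=Yb_i\qquad(i\in S). \tag{4}$$

For any $\bar X$ with independent rows, define

$$\tau=\frac12\sum_{i\in S}\bigl(1+\|x_i\|\,\|b_i\|\bigr). \tag{5}$$

The product $\|x_i\|^2\|b_i\|^2=R_{ii}(R^{-1})_{ii}$ is known in regression as a variance inflation factor. It is at least $\langle x_i,b_i\rangle^2=1$ and at most $\|R\|_2\|R^{-1}\|_2$, and it does not change when $R$ is replaced by $\Psi R\Psi$. Thus, for every value $\kappa=\kappa(\Psi R\Psi)$,

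$$D\le\tau\le D\,\frac{1+\sqrt\kappa}{2}\le D\kappa. \tag{6}$$

In particular, (3) implies that the rows are independent and $\tau<N$. We use nothing else about (3).

## 3 MODEL DESCRIPTION

Put $P=\Sigma^{-1}$ and $a_i=Y^\top P\phi_i$. The $i$-th row of the estimate is $\lambda_ia_i^\top$, and

$$g_i\triangleq\frac{\partial\mathcal L_\nu}{\partial\lambda_i}=\phi_i^\top P\phi_i-\|a_i\|^2. \tag{7}$$

A point $\Lambda\ge0$ is *stationary* if it satisfies the usual first-order conditions:

$$g_i\ge0\ \text{ for all } i,\qquad g_i=0\ \text{ whenever }\lambda_i>0. \tag{8}$$

**The Noiseless Limit:** At $\nu=0$ we impose (8) on the limits of the derivatives (7). One could instead take limits of stationary points, or of minimizers, of $\mathcal L_\nu$. Theorem 2 shows that these readings give the same answer.

Let $\Sigma_0=\Phi\Lambda\Phi^\top$, and let $Q$ be the orthogonal projector onto its kernel. Then $P=\nu^{-1}Q+\Sigma_0^\dagger+O(\nu)$, which leaves two cases.

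- If $QY\ne0$, then $Y^\top Q\Phi X^*=Y^\top QY\neq0$, so $Y^\top Q\phi_i\ne0$ for some $i$. For this $i$, the term $\|a_i\|^2$ has order $\nu^{-2}$ and $g_i\to-\infty$. Such a point is not stationary.
- If $QY=0$, then $g_i\to+\infty$ when $Q\phi_i\neq0$. For the other indices, the limit is (7) with $P=\Sigma_0^\dagger$.

## 4 ANALYSIS

**Noiseless Stationary Points:** Two bounds on the data term drive the proof.

**Lemma 1.** *Let $\bar X$ have independent rows. If $\Lambda$ is stationary for some $\nu\ge0$ and $\Sigma$ is invertible, then*

$$N-\nu\operatorname{tr}P\ \le\ \operatorname{tr}(Y^\top PY)\ \le\ \tau.$$

*Proof.* Since $\sum_i\lambda_ig_i=0$ and $\sum_i\lambda_i\phi_i\phi_i^\top=\Sigma-\nu I$,

$$N-\nu\operatorname{tr}P=\operatorname{tr}\bigl(Y^\top P(\Sigma-\nu I)PY\bigr)\le\operatorname{tr}(Y^\top PY).$$

For $i\in S$, identity (4) turns $g_i\ge0$ into $\|a_i\|^2\le\langle a_i,b_i\rangle$, that is, $\|2a_i-b_i\|\le\|b_i\|$. By Cauchy–Schwarz,

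$$2\langle x_i,a_i\rangle-1=\langle x_i,2a_i-b_i\rangle\le\|x_i\|\,\|b_i\|.$$

Therefore $\operatorname{tr}(Y^\top PY)=\sum_{i\in S}\langle x_i,a_i\rangle\le\tau$. ∎

**Theorem 1.** *Assume (3) or, more generally, that $\bar X$ has independent rows and $\tau<N$. Then $\Lambda^*=\operatorname{diag}(\|x_1\|^2,\dots,\|x_M\|^2)$ is the unique stationary point at $\nu=0$, and*

$$\Lambda^*\Phi^\top(\Phi\Lambda^*\Phi^\top)^\dagger Y=X^*.$$

*Proof.* Let $\Lambda$ be stationary, with support $T$. If $|T|\ge N$, then $\Sigma_0$ is invertible and Lemma 1 gives $N\le\tau$, a contradiction. So $|T|<N$.

Since $QY=0$, identity (4) places each $\phi_i$, $i\in S$, in the range of $\Phi_T$. Any $N$ columns are independent, so $S\subseteq T$.

The matrix $B=\Phi_T\Lambda_T^{1/2}$ has independent columns, so $B^\top(BB^\top)^\dagger B=I$. Equivalently, $\Phi_T^\top\Sigma_0^\dagger\Phi_T=\Lambda_T^{-1}$. Hence

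$$a_i=\frac{x_i}{\lambda_i},\qquad g_i=\frac{\lambda_i-\|x_i\|^2}{\lambda_i^2}\qquad(i\in T). \tag{9}$$

Thus $\lambda_i=\|x_i\|^2$ on $T$. Both sides vanish off $T$, so $\Lambda=\Lambda^*$.

Conversely, at $\Lambda^*$ we have $QY=0$, and (9) holds with $T=S$. So $g_i=0$ on $S$. Off $S$ we have $g_i=+\infty$, because $D<N$ forces $Q\phi_i\neq0$. Hence $\Lambda^*$ is stationary, and the rows of its estimate are $\lambda_i^*a_i^\top=x_i^\top$. ∎

This completes the proof of the theorem of Wang et al. Maximal row-sparsity of $X^*$ did not have to be assumed.

**Small Positive Noise Parameter:** The same lemma controls the cost before the limit is taken.

**Theorem 2.** *Under the hypotheses of Theorem 1, for every sufficiently small $\nu>0$, the cost $\mathcal L_\nu$ has exactly one stationary point. This point is the global minimizer and has support $S$. As $\nu\to0$, it tends to $\Lambda^*$ and its estimate tends to $X^*$.*

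The proof is in Appendix A. Optimizing first and letting $\nu\to0$ afterwards therefore gives the same unique point as Theorem 1.

**Sharpness:** By (6), the bound $N/D$ in (3) can be raised to $(2N/D-1)^2$, and the condition $\tau<N$ permits more still. For example, take $N=4$ and two rows with normalized inner product $\rho$. Condition (3) requires $|\rho|<1/3$, whereas $\tau<N$ requires only $|\rho|<\sqrt8/3\approx0.94$.

For independent rows, no guarantee that holds for all dictionaries can go further, except possibly at $\tau=N$.

**Theorem 3.** *Let $\bar X$ have $D<N$ independent rows, with $\tau>N$. There is a dictionary with unit columns and spark $N+1$ such that, for $Y=\Phi_S\bar X$, the noiseless cost has a stationary point supported outside $S$.*

The construction, given in Appendix B, starts from the equality case of the Cauchy–Schwarz step in Lemma 1.

## 5 CONCLUSION

At a noiseless stationary point with invertible covariance, the data term must be at least $N$. Each true row can contribute at most $(1+\|x_i\|\|b_i\|)/2$ to it. When these bounds total less than $N$, the covariance must be singular, and the spark condition reduces the problem to scalar equations whose only solution is $\Lambda^*$.

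## APPENDIX A: PROOF OF THEOREM 2

For $\nu>0$, the cost is continuous on $\Lambda\geq0$ and tends to infinity with $\|\Lambda\|$. It therefore has a minimizer, which is stationary.

Take any sequence of stationary points with $\nu\to0$. We first show that some subsequence converges to $\Lambda^*$ and eventually has support $S$. All asymptotic notation refers to this subsequence.

**Small Coordinates:** Lemma 1 gives $\operatorname{tr}P\ge(N-\tau)/\nu$, so there are unit vectors $v$ with $v^\top\Sigma v\le N\nu/(N-\tau)$. Pass to a subsequence on which $v\to v_0$, and let $T=\{i:\phi_i^\top v_0=0\}$. The spark condition gives $|T|<N$. Since $\lambda_i(\phi_i^\top v)^2\le v^\top\Sigma v$, we have $\lambda_i=O(\nu)$ off $T$. Moreover,

$$\|Y^\top v\|^2\le\operatorname{tr}(Y^\top PY)\,v^\top\Sigma v\to0,$$

so $S\subseteq T$ by (4).

**Convergence:** For $i\in T$, fix $u_i$ with $\phi_j^\top u_i=\delta_{ij}$ for all $j\in T$. Then $Y^\top u_i=x_i$, and $r_i\triangleq\Sigma u_i-\lambda_i\phi_i=O(\nu)$. We also have $\|P\|_2\le1/\nu$, so Lemma 1 gives $\|PY\|_F^2\le\tau/\nu$. Consequently,

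$$\lambda_ia_i=x_i-Y^\top Pr_i=x_i+O(\sqrt\nu),$$

$$\lambda_i^2\phi_i^\top P\phi_i=u_i^\top\Sigma u_i-2u_i^\top r_i+r_i^\top Pr_i=\lambda_i+O(\nu).$$

The equation $\lambda_i^2g_i=0$ now yields $\lambda_i\to\|x_i\|^2$. Hence $\Lambda\to\Lambda^*$.

**Support:** For $i\in S$, the vector $P\phi_i=(u_i-Pr_i)/\lambda_i$ is bounded. So $PY$ and all the $a_j$ are bounded. For $j\notin S$, use $D<N$ and the spark condition to fix $w$ with $\Phi_S^\top w=0$ and $\phi_j^\top w=1$. Then $w^\top\Sigma w\to0$, and Cauchy–Schwarz gives

$$\phi_j^\top P\phi_j\ge\frac1{w^\top\Sigma w}\to\infty.$$

Eventually $g_j>0$, which forces $\lambda_j=0$.

The original sequence was arbitrary. Therefore, given any ball around $\Lambda^*$, all stationary points lie in that ball and have support $S$ once $\nu$ is small enough.

**Uniqueness:** Put $H=(\Phi_S^\top\Phi_S)^{-1}$. For $\Lambda$ with support $S$, we have $\Sigma\Phi_SH=\Phi_S(\Lambda_S+\nu H)$, and $\Sigma$ acts as $\nu I$ on $\ker\Phi_S^\top$. Up to a term independent of $\Lambda$, the cost is therefore

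$$\operatorname{tr}\bigl(R(\Lambda_S+\nu H)^{-1}\bigr)+\log|\Lambda_S+\nu H|.$$

This expression is jointly smooth near $(\Lambda_S,\nu)=(\Lambda_S^*,0)$, where its Hessian in $(\lambda_i)_{i\in S}$ is $\operatorname{diag}(\|x_i\|^{-4})$. For small $\nu$, it is thus strictly convex on a fixed ball around $\Lambda^*_S$ and has at most one stationary point there.

Finally, the estimate vanishes off $S$, and on $S$ it equals $\Lambda_S(\Lambda_S+\nu H)^{-1}\bar X\to\bar X$. ∎

## APPENDIX B: PROOF OF THEOREM 3

Take $S=\{1,\dots,D\}$ and define the positive definite matrix

$$G=\tfrac12\bigl(R^{-1}+\operatorname{diag}(\|b_i\|/\|x_i\|)\bigr).$$

Then $\operatorname{tr}(GR)=\tau$. The $i$-th column $c_i$ of $\bar X^\top G$ satisfies $2c_i-b_i=\|b_i\|x_i/\|x_i\|$, so $\|c_i\|^2=\langle c_i,b_i\rangle=G_{ii}$.

Put $\theta=N/\tau<1$. Choose $A\in\mathbb R^{N\times D}$ with $A^\top A=\theta G$, and set $Y=A\bar X$, so that $\operatorname{tr}(YY^\top)=N$. After an orthogonal change of basis in $\mathbb R^N$, the matrix $YY^\top$ has unit diagonal. To obtain such a basis, choose a unit vector whose Rayleigh quotient equals the mean eigenvalue $1$, and repeat in its orthogonal complement.

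Let $\Phi=[A,\ I]$. Set $\lambda_i=0$ for $i\le D$, and $\lambda_{D+j}=(YY^\top)_{jj}$ for $j\le N$. Then $\Sigma_0=I$, and (7) gives

$$g_i=\theta(1-\theta)G_{ii}>0\quad(i\le D),\qquad g_{D+j}=\frac1{\lambda_{D+j}}-\frac{(YY^\top)_{jj}}{\lambda_{D+j}^2}=0.$$

Perturb $A$ slightly so that all its square minors are nonzero, and redefine $Y$ and $\Lambda$ by the same formulas. Now $\Phi$ has spark $N+1$. The equalities still hold exactly, and the strict inequalities persist by continuity.

It remains to normalize the columns. Multiplying $\Phi$ and $Y$ on the left by an invertible matrix does not change these derivatives, so we may make the first $D$ columns orthonormal. Then scale each remaining column to unit length, adjusting its $\lambda_i$ to keep $\Sigma_0$ fixed. Both (8) and $\bar X$ are preserved. ∎
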